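\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\fI}{\mathbf{I}}
\newcommand{\fA}{\mathbf{A}}
\newcommand{\fL}{\mathbf{L}}
\newcommand{\FV}{\mathsf{fv}}
\newcommand{\lin}{\mathsf{lin}}
\newcommand{\intu}{\mathsf{int}}
\newcommand{\ran}{\mathsf{ran}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\fst}{\mathsf{fst}}
\newcommand{\snd}{\mathsf{snd}}
\newcommand{\app}[1]{\mathbin{\bullet_{#1}}}
\newcommand{\lhat}{\mathbin{\widehat{\;\;}}}
\newcommand{\aand}{\mathbin{\&}}
\newcommand{\restr}{\mathord{\upharpoonright}}
\newcommand{\topic}[1]{\medskip\noindent\textbf{#1.}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}

\title{A Short Correctness Proof for Pattern Unification\\
with Linear and Affine Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

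\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Schack-Nielsen and Sch\"urmann that
pattern unification for the simply typed $\lambda$-calculus with linear and
affine types is decidable and that solvable problems have most general
unifiers. The proof replaces their theory of typed substitutions by a
description of typing in terms of free variables. The algorithm is theirs,
with two corrections: used assumptions are removed first, and a step fails
if it would lose a linear variable.
\end{abstract}

\section{Introduction}
Logical frameworks have to solve equations between $\lambda$-terms. Miller
showed that this can be done without search for \emph{patterns}, the terms
in which each logic variable is applied to distinct
variables~\cite{Miller}. Schack-Nielsen and Sch\"urmann~\cite{SS} extended
his result to a calculus with linear, affine, and intuitionistic functions
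and additive pairs. In their patterns each argument of a logic variable must
also be linear, affine, or intuitionistic according to the position it
fills. Their main theorem~\cite[Theorem~4.1]{SS} says that a system of
transformation rules preserves solutions, makes progress, and terminates.

The difficulty lies in typing. To solve $X[s]\doteq M$ one applies the
inverse of $s$ to $M$, and the result must use the resources of $X$
correctly. In~\cite{SS} this is shown by carrying a typing derivation back
along $s$. That requires an inverse with undefined entries, typed up to
affine weakening, a notion of strong typing for substitutions, the
preservation of strong typings by context splits, and a characterization of
the image of a strongly typed substitution. The development also relies on
two stability theorems for patterns and on the type preservation of
substitution from~\cite{SSsubst}.

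In this paper we replace all of these by two structural inductions. The
first shows that typability is a property of the term alone, expressed by
three conditions on the free variables of its subterms. Injective renamings
cannot affect these conditions, so inversion needs no typing argument. The
second shows that instantiation preserves them, because it can only remove
free variables and never removes a linear one. The whole substructural
content of unification then reduces to one test: when the intuitionistic
algorithm proposes a binding $X\leftarrow N$, fail if $N$ omits a linear
parameter of $X$.

This test also closes a gap. Write $\lhat$ for linear application, let $x$
be linear, let $X$ and $W$ have one linear parameter, and let $Y$ and $Z$
have no parameters. The rules of~\cite{SS} decompose the well-typed pattern
equation~\eqref{eq:before} into~\eqref{eq:after}.
\begin{gather}
c\lhat X[x]\lhat Y[\,]\;\doteq\;c\lhat Z[\,]\lhat W[x]\label{eq:before}\\
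X[x]\doteq Z[\,]\;\land\;Y[\,]\doteq W[x]\label{eq:after}
\end{gather}
There is no solution, since $x$ occurs in every instance of $X[x]$ and in no
instance of $Z[\,]$. Yet the printed rules go on to succeed, with the
ill-typed bindings $X\leftarrow Z[\,]$ and $W\leftarrow Y[\,]$. The argument
in~\cite{SS} assumes that the two sides of an equation are typed in one
context, and decomposition does not maintain this. (If the step is forbidden
for that reason, progress fails instead.) We do not need the assumption. We
prove all three parts of the theorem, for all pattern problems, with the test
added and with used assumptions removed beforehand as explained in
Section~\ref{sec:language}. Solutions need not be patterns. We do not treat
linearity pruning, the partial extension beyond patterns
in~\cite[Section~5]{SS}.

Apart from the test, the rules and the termination order are taken
from~\cite{SS}, and the occurrence arguments for the individual rules are
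those of the intuitionistic case~\cite{Miller,Nipkow,DHKP}. Describing
linear and affine terms by occurrence conditions is
classical~\cite{Hindley}; see also Crary~\cite{Crary}. Such conditions
appear, for one variable at a time, in~\cite[Theorem~5.4]{SS}, and the
pruning case of our test appears in~\cite[Figure~6]{SS}, but both are used
there only outside the pattern fragment. Reasoning by invariance under
invertible renamings is familiar from nominal unification~\cite{UPG}. Our
contribution is to show that these ideas make the theory of typed
substitutions unnecessary. Generic accounts of pattern unification have been
given by Lafont and Krishnaswami~\cite{LK} and by Jouannaud~\cite{Jouannaud}.
We know of no verification of their hypotheses for the present calculus, and
our proof uses no earlier unification theorem.

\section{Language}\label{sec:language}
We use the canonical forms of~\cite{SS}, written with names. The \emph{flags}
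are ordered $\fL<\fA<\fI$ (linear, affine, intuitionistic). We write
$A\to_f B$ and $R\app{f}M$ for the function type and the application with
flag $f$.
\begin{align*}
&\textbf{Types:} & A,B &::= a \mid A\aand B \mid A\to_f B\\
&\textbf{Canonical terms:} & M,N &::= \lambda x.M \mid \langle M,N\rangle
  \mid R\quad\text{($R$ of base type)}\\
&\textbf{Atomic terms:} & R &::= H \mid R\app{f}M \mid \fst\,R \mid \snd\,R\\
&\textbf{Heads:} & H &::= x \mid X
\end{align*}
Every variable $x$ carries a type and a flag, and there are infinitely many
variables for each choice. If $x$ has type $A$ and flag $f$, and $M$ has type
$B$, then $\lambda x.M$ has type $A\to_f B$. All terms are assumed to be
simply typed in this way, disregarding how often variables are used. They are
taken up to $\alpha$-conversion, with bound variables named apart from free
ones. The set $\FV(M)$ of free variables does not include logic variables.
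We write $R\cdot S$ for $R$ followed by a \emph{spine} $S$, that is, a list
of arguments and projections. An atomic term standing in the place of a
canonical one abbreviates its $\eta$-expansion.

A \emph{context} $\Gamma$ is a finite set of variables, with linear part
$\lin(\Gamma)$ and intuitionistic part $\intu(\Gamma)$. We write
$\Gamma\geq f$ if all its flags are at least $f$, and we define
\begin{align*}
\Gamma=\Gamma_1\bowtie\Gamma_2 &\quad\text{iff}\quad
  \Gamma_1\cup\Gamma_2=\Gamma\text{ and }\Gamma_1\cap\Gamma_2=\intu(\Gamma),\\
\Delta\sqsubseteq\Gamma &\quad\text{iff}\quad
  \lin(\Gamma)\subseteq\Delta\subseteq\Gamma.
\end{align*}
The relation $\sqsubseteq$ is preserved by taking unions and by removing a
variable from both sides. Since a term determines its type, the typing
judgment in Figure~\ref{fig:typing} only has to account for resources.

\begin{figure}[t]
\[
\frac{\FV(H)\sqsubseteq\Gamma}{\Gamma\vdash H}\qquad
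\frac{\Gamma\cup\{x\}\vdash M\quad x\notin\Gamma}{\Gamma\vdash\lambda x.M}\qquad
\frac{\Gamma\vdash M\quad\Gamma\vdash N}{\Gamma\vdash\langle M,N\rangle}
\]
\[
\frac{\Gamma\vdash R}{\Gamma\vdash\fst\,R}\qquad
\frac{\Gamma\vdash R}{\Gamma\vdash\snd\,R}\qquad
\frac{\Gamma=\Gamma_1\bowtie\Gamma_2\quad\Gamma_1\vdash R\quad
      \Gamma_2\vdash M\quad\Gamma_2\geq f}{\Gamma\vdash R\app{f}M}
\]
\caption{Typing\label{fig:typing}}
\end{figure}

A logic variable $X$ is declared with a result type $A_X$ and a context
$\Gamma_X$ of \emph{parameters} $z_1,\dots,z_p$ in a fixed order. It is always
supplied with a term $s(z_i)$ of the type of $z_i$ for each $i$. If $f_i$ is
the flag of $z_i$, we put
\[
X[s]=X\app{f_1}s(z_1)\cdots\app{f_p}s(z_p),
\]
a term of type $A_X$. Under this reading the substitution typing
of~\cite[Figure~3]{SS} is already contained in Figure~\ref{fig:typing}. The
rules for shifts become the rule for the head $X$, and the rules for
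extensions become the rule for application.

To keep de Bruijn indices aligned, the contexts of~\cite{SS} retain
unavailable assumptions and mark them as \emph{used}. We omit these
assumptions and the substitution entries for them. For a problem, this means
running the rule \textbf{ctx-pruning} of~\cite{SS} first, once for each used
parameter; no other rule creates new ones. For a solution, it means ignoring
the arguments that a logic variable is forbidden to use, as that rule already
presupposes.\footnote{Some such priority is necessary. If the only parameter
of $X$ is used linear, the printed rule \textbf{intersection-fail} rejects
$X[x]\doteq X[y]$, although \textbf{ctx-pruning} makes the two sides
identical.}

\begin{defin}\label{def:proper}
A term is \emph{proper} if its subterms satisfy the following conditions.
\begin{enumerate}
\item[(a)] In $\lambda x.M$, if $x$ is linear then $x\in\FV(M)$.
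\item[(b)] In $\langle M,N\rangle$, we have $\lin(\FV(M))=\lin(\FV(N))$.
\item[(c)] In $R\app{f}M$, we have $\FV(R)\cap\FV(M)\geq\fI$ and
  $\FV(M)\geq f$.
\end{enumerate}
\end{defin}

Expanding $R$ to $\lambda x.R\app{f}x$ or to $\langle\fst\,R,\snd\,R\rangle$
changes neither its free variables nor whether it is proper, so our
abbreviation for $\eta$-expansions is harmless.

\begin{lem}\label{lem:typing}
For every canonical or atomic term $M$, we have $\Gamma\vdash M$ if and only
if $M$ is proper and $\FV(M)\sqsubseteq\Gamma$.
\end{lem}
\begin{proof}
By induction on the term. Heads and projections are immediate. For
$\lambda x.M$ with $x\notin\Gamma$, the condition
$\FV(M)\sqsubseteq\Gamma\cup\{x\}$ is equivalent to (a) together with
$\FV(\lambda x.M)\sqsubseteq\Gamma$. For $\langle M,N\rangle$, the two
conditions $\FV(M)\sqsubseteq\Gamma$ and $\FV(N)\sqsubseteq\Gamma$ are
equivalent to (b) together with $\FV(M)\cup\FV(N)\sqsubseteq\Gamma$.

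For $R\app{f}M$, a split with $\FV(R)\sqsubseteq\Gamma_1$,
$\FV(M)\sqsubseteq\Gamma_2$, and $\Gamma_2\geq f$ gives (c) and
$\FV(R)\cup\FV(M)\sqsubseteq\Gamma$. Conversely, assume these two facts and
split $\Gamma$ into
\[
\Gamma_1=(\Gamma\setminus\FV(M))\cup\intu(\Gamma),\qquad
\Gamma_2=\FV(M)\cup\intu(\Gamma).
\]
Then $\FV(M)\sqsubseteq\Gamma_2$, and (c) gives $\Gamma_2\geq f$ and
$\FV(R)\subseteq\Gamma_1$. A linear variable of $\Gamma_1$ lies in
$\FV(R)\cup\FV(M)$ but not in $\FV(M)$. Hence $\FV(R)\sqsubseteq\Gamma_1$.
\end{proof}

We will not need to split a context again.

\section{Patterns}
A subterm $X[s]\cdot S$ of base type is called \emph{flexible}. A free
occurrence of a variable is \emph{rigid} if it lies outside all flexible
subterms.

\begin{defin}
A \emph{pattern} is a proper canonical term such that, in each flexible
subterm $X[s]\cdot S$, the entries of $s$ and the arguments in $S$ are
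pairwise distinct variables, each with the same flag as the application that
passes it.
\end{defin}

By Lemma~\ref{lem:typing}, a term is proper exactly when it is typed in some
context. So these are the well-typed patterns of~\cite{SS}.

A \emph{renaming} is an injective map from a context to variables that
preserves types and flags. The $s$ in a flexible subterm of a pattern is a
renaming. Every renaming $s$ is a bijection onto its range $\ran(s)$, and
$s^{-1}$ is again a renaming. If $s$ is defined on $\FV(M)$, we write $M[s]$
for the result of applying it to the free variables of $M$. This changes
nothing but names, and it keeps distinct names distinct. Therefore $M[s]$ has
the type and size of $M$, it is proper or a pattern exactly when $M$ is, and
\[
\FV(M[s])=s(\FV(M)),\qquad M[s][s^{-1}]=M.
\]

\begin{defin}
An \emph{instantiation} $\theta$ of a finite set $V$ of logic variables
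assigns to each $X\in V$ a canonical term $\theta X$ of type $A_X$ with
$\Gamma_X\vdash\theta X$. By Lemma~\ref{lem:typing}, the last condition says
that
\[
\theta X\text{ is proper and }\FV(\theta X)\sqsubseteq\Gamma_X.
\]
The terms $\theta X$ may contain arbitrary logic variables. If all of these
terms are patterns, $\theta$ is a \emph{pattern instantiation}.
\end{defin}

Let $M$ be a pattern over $V$, meaning that its logic variables lie in $V$.
We obtain $\theta M$ by replacing each flexible subterm $X[s]\cdot S$ with the
normal form of $(\theta X)[s]\cdot S$. This is computed by
\begin{equation}\label{eq:spine}
\begin{gathered}
N\cdot()=N,\qquad(\lambda y.N)\cdot(y;S)=N\cdot S,\\
\langle N_1,N_2\rangle\cdot(\fst;S)=N_1\cdot S,\qquad
\langle N_1,N_2\rangle\cdot(\snd;S)=N_2\cdot S.
\end{gathered}
\end{equation}
No other reduction is needed. Each argument $y$ has the type and flag of the
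binder it meets. It differs from the entries of $s$ and from the earlier
arguments, so it is not free in the abstraction, and we may name the
binder~$y$.

Instantiation commutes with abstraction and pairing by definition, and hence
with~\eqref{eq:spine}. It commutes with renaming because
\eqref{eq:spine} does:
\begin{equation}\label{eq:rename}
\theta(M[s])=(\theta M)[s].
\end{equation}
Also, $\theta(X[s])=(\theta X)[s]$ holds even when $X[s]$ abbreviates an
$\eta$-expansion, since the expansion puts back the abstractions and pairs
that~\eqref{eq:spine} takes off. The \emph{identity} instantiation
$X\mapsto X[\id]$ leaves every pattern unchanged.

\begin{lem}\label{lem:inst}
Let $M$ be a pattern over $V$ and $\theta$ an instantiation of $V$. Then
$\theta M$ is proper and $\FV(\theta M)\sqsubseteq\FV(M)$. If $\theta$ is a
pattern instantiation, then $\theta M$ is a pattern.
\end{lem}
\begin{proof}
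We use induction on subterms, with variables and flexible subterms as the
base cases. Variables are unchanged. For $X[s]\cdot S$, the term
$(\theta X)[s]$ is proper and $\FV((\theta X)[s])\sqsubseteq\ran(s)$. Each
step of~\eqref{eq:spine} passes to a subterm, which is again proper. An
argument $y$ adds at most $y$ to the free variables, and by (a) it does add
$y$ if $y$ is linear. A projection adds no free variable, and by (b) it
removes no linear one. This proves the claim for flexible subterms.

In the other cases, the sets of free variables of the immediate subterms
decrease in the order $\sqsubseteq$, and hence so does that of the whole
term. Conditions (a) and (b) survive because they concern only linear
variables. Condition (c) survives because it is inherited by subsets.

Finally, every flexible subterm of $\theta M$ is a renamed flexible subterm
of some $\theta X$, which gives the last claim.
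\end{proof}

If $\sigma$ is a pattern instantiation whose terms are over $V$, the lemma
shows that $(\theta\sigma)X=\theta(\sigma X)$ defines an instantiation
$\theta\sigma$. For patterns $M$ we have
\begin{equation}\label{eq:compose}
\theta(\sigma M)=(\theta\sigma)M,
\end{equation}
because at a flexible subterm the commutations above give
$\theta((\sigma X)[s]\cdot S)=(\theta(\sigma X))[s]\cdot S$.

\section{Pattern unification}
A \emph{problem} $P$ over a finite set $V$ of logic variables is either
$\mathbb{F}$ or a finite conjunction of unordered equations $M_1\doteq M_2$
between patterns over $V$ of the same type. We do not require a common typing
context for the two sides. The empty conjunction is $\mathbb{T}$. A
\emph{solution} is an instantiation $\theta$ of $V$ with
$\theta M_1=\theta M_2$ for each equation, and $\mathbb{F}$ has none. A
solution $\sigma$ is a \emph{most general unifier} if every solution has the
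form $\theta\sigma$.

\subsection{Unification algorithm}\label{sec:algorithm}
Figure~\ref{fig:rules} contains two groups of rules. A rule of the first
group replaces an equation of $P$ by other equations, or replaces $P$ by
$\mathbb{F}$. It leaves $V$ unchanged, and we label the step with the
identity instantiation.

A rule of the second group \emph{proposes} a binding $X\leftarrow N$. Let
$V'$ consist of $V\setminus\{X\}$ and the fresh logic variables of $N$. In
each case $N$ is a pattern over $V'$ of type $A_X$ with
$\FV(N)\subseteq\Gamma_X$. For \textbf{instantiation} this holds because $N$
is a renamed pattern, and for the other rules it can be read off from $N$.
All proposals are handled alike.
\begin{quote}
\textbf{Linearity test.} If $\lin(\Gamma_X)\not\subseteq\FV(N)$, then
$P\mapsto\mathbb{F}$. Otherwise $P\mapsto_\sigma\sigma P$, a problem over
$V'$, where $\sigma$ sends $X$ to $N$ and is the identity on
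$V\setminus\{X\}$.
\end{quote}
If the test is passed, then $\sigma$ is a pattern instantiation by
Lemma~\ref{lem:typing}, and $\sigma P$ is a problem by Lemma~\ref{lem:inst}.
In \textbf{instantiation} and \textbf{intersection}, $\sigma$ makes the two
sides of the selected equation identical, and we delete that equation as part
of the step.

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}l p{.44\textwidth} p{.33\textwidth}@{}}
& \emph{Selected equation} & \emph{Result}\\ \hline
\textbf{dec-lam} & $\lambda x.M_1\doteq\lambda x.M_2$ & $M_1\doteq M_2$\\
\textbf{dec-pair} & $\langle M_1,N_1\rangle\doteq\langle M_2,N_2\rangle$
  & $M_1\doteq M_2\land N_1\doteq N_2$\\
\textbf{dec-atomic} & $x\cdot S_1\doteq y\cdot S_2$
  & $\mathbb{F}$ if the heads or the sequences of projections differ;
    otherwise equate corresponding arguments\\
\textbf{intersection-eq} & $X[s]\doteq X[s]$ & $\mathbb{T}$\\
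\textbf{occurs-check} & $X[s]\doteq x\cdot S$, where $X$ occurs in $S$
  & $\mathbb{F}$\\
\textbf{pruning-fail} & $Y[t]\doteq M$, where some $x\notin\ran(t)$ occurs
  rigidly in $M$ & $\mathbb{F}$\\[2ex]
& \emph{Selected logic variable or equation}
  & \emph{Proposal $X\leftarrow N$}\\ \hline
\textbf{lower-arr} & $X\in V$ with $A_X=A\to_f B$
  & $N=\lambda x.Y[\id]$\\
\textbf{lower-and} & $X\in V$ with $A_X=A\aand B$
  & $N=\langle Y[\id],Z[\id]\rangle$\\
\textbf{pruning} & $Y[t]\doteq M$, where $M$ contains $X[s]$ and
  $s(z)\in\FV(M)\setminus\ran(t)$
  & $N=X\restr(\Gamma_X\setminus\{z\})$\\
\textbf{instantiation} & $X[s]\doteq M$, where $X$ does not occur in $M$ and
  $\FV(M)\subseteq\ran(s)$ & $N=M[s^{-1}]$\\
\textbf{intersection} & $X[s]\doteq X[t]$, where $s\neq t$
  & $N=X\restr\{z\mid s(z)=t(z)\}$\\ \hline
\end{tabular}

\medskip
\parbox{\textwidth}{%
In the middle column $X[s]$, $X[t]$, and $Y[t]$ have base type.
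In \textbf{lower-arr}, $x\notin\Gamma_X$ has type $A$ and flag $f$, and $Y$ is
fresh with $A_Y=B$ and $\Gamma_Y=\Gamma_X\cup\{x\}$.
In \textbf{lower-and}, $Y$ and $Z$ are fresh with $A_Y=A$, $A_Z=B$, and
$\Gamma_Y=\Gamma_Z=\Gamma_X$.
For $\Delta\subseteq\Gamma_X$, the term $X\restr\Delta$ is $Z[\id]$, where $Z$
is fresh with $A_Z=A_X$ and $\Gamma_Z=\Delta$.}
\caption{The rules. Every proposal is subject to the linearity
test.\label{fig:rules}}
\end{figure}

Call a proposal \emph{forced} if for every solution $\theta$ of $P$ there is
an instantiation $\theta'$ of $V'$ that agrees with $\theta$ on
$V\setminus\{X\}$ and satisfies $\theta'N=\theta X$. We now check that the
rules of the first group leave the set of solutions unchanged and that every
proposal is forced. For a proposal we only have to define $\theta'$ on the
fresh logic variables.

\topic{Decomposition}
Instantiation commutes with abstractions, pairs, and spines headed by a
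variable. Two such terms are equal exactly when they have the same outer form
and equal components. In \textbf{dec-atomic}, the head and the sequence of
projections determine the number, flags, and types of the arguments, so each
new equation relates patterns of the same type.

\topic{Lowering}
If $A_X=A\to_f B$, the canonical term $\theta X$ can be written
$\lambda x.M$ with $\Gamma_X\cup\{x\}\vdash M$, and we take $\theta'Y=M$. If
$A_X=A\aand B$, then $\theta X=\langle M_1,M_2\rangle$ with
$\Gamma_X\vdash M_1$ and $\Gamma_X\vdash M_2$, and we take $\theta'Y=M_1$ and
$\theta'Z=M_2$.

\topic{Occurs check}
The term $\theta(x\cdot S)$ strictly contains some $(\theta X)[t]$, which has
the same size as $(\theta X)[s]$. So there is no solution.

\topic{Pruning}
First observe that $X\leftarrow X\restr\Delta$ is forced whenever every
solution has $\FV(\theta X)\subseteq\Delta$. Indeed,
$\lin(\Delta)\subseteq\lin(\Gamma_X)\subseteq\FV(\theta X)\subseteq\Delta$, so
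we may take $\theta'Z=\theta X$.

A solution $\theta$ of $Y[t]\doteq M$ satisfies
$\FV(\theta M)=\FV((\theta Y)[t])\subseteq\ran(t)$. Rigid occurrences in $M$
remain in $\theta M$, which justifies \textbf{pruning-fail}. In
\textbf{pruning}, $\theta M$ contains $(\theta X)[s]$ in the place of $X[s]$.
If $z$ were free in $\theta X$, then $s(z)$ would be free in $\theta M$. Hence
$z\notin\FV(\theta X)$, and the observation applies.

\topic{Instantiation}
There are no fresh logic variables. By~\eqref{eq:rename}, every solution
satisfies
\[
\theta(M[s^{-1}])=(\theta M)[s^{-1}]=(\theta X)[s][s^{-1}]=\theta X.
\]

\topic{Intersection}
The equation removed by \textbf{intersection-eq} holds under every
instantiation. If $(\theta X)[s]=(\theta X)[t]$, then comparing the two sides
at a free occurrence of $z$ in $\theta X$ gives $s(z)=t(z)$. The observation
made for pruning applies again.

\subsection{Correctness}
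\begin{thm}\label{thm:main}
The rules of Figure~\ref{fig:rules}, with the linearity test, have the
following properties on every problem $P$.
\begin{enumerate}
\item If $P\mapsto\mathbb{F}$, then $P$ has no solution. If
  $P\mapsto_\sigma P'$, then the solutions of $P$ are exactly the
  instantiations $\theta'\sigma$ where $\theta'$ solves $P'$.
\item If $P$ is neither $\mathbb{T}$ nor $\mathbb{F}$, then some rule applies.
\item There is no infinite sequence of steps.
\end{enumerate}
Consequently, applying the rules in any order decides whether $P$ is solvable
and, if it is, computes a pattern instantiation that is a most general
unifier.
\end{thm}
\begin{proof}
(1) The first group of rules was treated in Section~\ref{sec:algorithm}.
Consider a proposal $X\leftarrow N$ and a solution $\theta$ of $P$. As the
proposal is forced, $\theta X=\theta'N$ for some $\theta'$ that agrees with
$\theta$ on $V\setminus\{X\}$. By Lemma~\ref{lem:inst},
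\[
\lin(\Gamma_X)\subseteq\FV(\theta X)=\FV(\theta'N)\subseteq\FV(N).
\]
So the test is passed whenever $P$ has a solution, and every solution has the
form $\theta'\sigma$. By~\eqref{eq:compose}, for any instantiation $\theta'$
of $V'$, the instantiation $\theta'\sigma$ solves $P$ if and only if $\theta'$
solves $\sigma P$.

(2) Every proposal yields a step. If no lowering rule applies, all logic
variables have base type. Choose an equation. If neither side is flexible, a
decomposition rule applies. Otherwise the equation is $X[s]\doteq M$. If $X$
occurs in $M$, then either $M=X[t]$ and one of the intersection rules applies,
or $M=x\cdot S$ and \textbf{occurs-check} applies. If $X$ does not occur in
$M$, then \textbf{instantiation} applies unless some variable outside
$\ran(s)$ is free in $M$. An occurrence of such a variable is either rigid or
an argument of a logic variable, and so \textbf{pruning-fail} or
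\textbf{pruning} applies.

(3) A run stops at $\mathbb{F}$. For the other steps, order the triples
\[
\Bigl(\;\sum_{X\in V}\mathrm{size}(A_X),\quad\sum_{X\in V}|\Gamma_X|,\quad
\text{total size of the equations}\;\Bigr)
\]
lexicographically. Lowering and \textbf{instantiation} reduce the first
component. The rules \textbf{pruning} and \textbf{intersection} keep the first
and reduce the second. Decomposition and \textbf{intersection-eq} keep both
and reduce the third.

By (2) and (3), every run reaches $\mathbb{F}$ or $\mathbb{T}$. In the first
case $P$ is unsolvable by~(1). In the second, let
$\sigma_1,\dots,\sigma_n$ be the labels of the steps and put
$\sigma=\sigma_n\cdots\sigma_1$, a pattern instantiation by
Lemma~\ref{lem:inst}. By (1) and~\eqref{eq:compose}, the solutions of $P$ are
exactly the $\theta\sigma$, where $\theta$ is any instantiation of the final
set of logic variables. Taking the identity for $\theta$ shows that $\sigma$
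is itself a solution.
\end{proof}

Fixing an order on rules and equations gives a deterministic algorithm. To
compare it with~\cite[Figure~5]{SS}, suppose that the two sides of the
selected equation are typed in one context, as is assumed there. By
Lemma~\ref{lem:typing} they have the same linear free variables, so
\textbf{pruning} and \textbf{instantiation} pass the test. Lowering always
passes it. For \textbf{intersection} the test fails exactly when $s$ and $t$
disagree on a linear parameter, which is their rule
\textbf{intersection-fail}. Thus, once used assumptions are removed, our
steps coincide with theirs wherever their assumption holds.
Theorem~\ref{thm:main} also covers the equations, such
as those in~\eqref{eq:after}, for which it does not.

\section{Conclusion}
Linear and affine typing amounts to local conditions on free variables, and
these conditions are preserved by renaming and by the instantiation of
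patterns. With these facts the intuitionistic correctness argument carries
over to the linear and affine pattern fragment, at the cost of a single test
that no linear parameter is lost. Affine variables need no test at all.

\end{document}
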